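\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\ints}{\mathbf{Z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Rank}{\mathop{\mathbf{Rank}}}
\newcommand{\Card}{\mathop{\mathbf{Card}}}
\newcommand{\Tr}{\mathop{\mathbf{Tr}}}
\newcommand{\Expect}{\mathop{\mathbf{E}}}
\newcommand{\Prob}{\mathop{\mathbf{Prob}}}

\title{Sparse PCA matches PCA on stationary covariance matrices\\ using $o(n)$ additional non-orthogonal factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given the covariance matrix of $n$ consecutive observations of a stationary process, we ask how much variance can be explained by the span of a set of sparse vectors. We show that for every such matrix and every $\gamma\in[1/\log n,1/2]$ there is a basis of vectors of cardinality $n^{O(\sqrt{\gamma\log(1/\gamma)})}$ in which, for all $r$ simultaneously, the first $r+n^{1-\gamma}$ vectors explain at least as much variance as the $r$ leading principal components. No assumption is made on the spectrum or on the decay of correlations. In particular, when $r$ is proportional to $n$, exactly $r$ factors with $n^{o(1)}$ nonzero loadings each explain a fraction $1-o(1)$ of what PCA does. These factors are not orthogonal, and in general they cannot be well conditioned. We give stationary examples where they explain all the variance, while the same number of sparse factors explain a polynomially small share if they are orthonormal or are computed by Hotelling deflation with an exact solver.
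\end{abstract}

\section{Introduction}
Principal component analysis (PCA) summarizes $n$ correlated variables by projecting them on the subspace of a given dimension $r$ that retains the most variance. Stationary time series and images are among its oldest applications. Their principal components typically resemble sinusoids, so each component involves every variable.

Sparse PCA looks for a description of a comparable subspace by vectors with few nonzero loadings. In their paper on the subject, d'Aspremont, El Ghaoui, Jordan and Lanckriet \cite{DSPCA} state the goal in terms of the span of several sparse vectors, and they evaluate their results by the variance in that span. They expect to pay for sparsity in both variance and orthogonality, and leave open how much. Their method computes one factor through a semidefinite relaxation, deflates the matrix and repeats. They point out that this process, unlike PCA, need not be finished after $\Rank(A)$ steps.

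Earlier approaches include SCoTLASS \cite{JTU} and the regression formulation of Zou, Hastie and Tibshirani \cite{ZHT}. For a single factor, Chan, Papailiopoulos and Rubinstein \cite{CPR} study worst-case approximability. For several factors, Mackey \cite{Mackey} compares deflation schemes, Asteris et al.\ \cite{APKD} treat disjoint supports, and Cory-Wright and Pauphilet \cite{CP} and Del Pia and Zhou \cite{DZ} treat orthonormal factors with overlapping supports. The guarantees in these papers are relative to the best sparse solution, which may be far below PCA. Magdon-Ismail and Boutsidis \cite{MB} do compare with PCA, but they allow the data to be reconstructed in a subspace spanned by dense vectors. For a process with a \emph{fixed} spectral density and $r$ proportional to $n$, Szeg\H{o}'s theorem \cite{GS} shows that PCA on consecutive blocks is asymptotically optimal. This argument is not uniform over processes, and it fails for a sum of many sinusoids with scattered frequencies.

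In this paper, we show that stationarity alone is enough for sparse factors to match PCA, provided that orthogonality is given up and $o(n)$ additional factors are allowed. For every Toeplitz covariance matrix $A$ we construct one ordered basis of sparse vectors whose cumulative explained variance lags behind that of PCA by at most $n^{1-\gamma}$ factors. The decomposition is therefore complete after $\Rank(A)+n^{1-\gamma}$ steps. The cardinality is an arbitrarily small power of $n$ when $\gamma$ is a small constant, and it is $n^{o(1)}$ when $\gamma\to0$. We also show that the single-factor problem, its relaxation and Hotelling deflation can all miss these solutions by a polynomial factor.

The closest earlier work comes from matrix rigidity \cite{Valiant}. Alman and Williams \cite{AW} used interpolation on the middle layers of the hypercube to write the Walsh--Hadamard matrix as a sparse matrix plus a matrix of low rank. Alman \cite{Alman} and Kivva \cite{Kivva} extended this to Kronecker products. Dvir and Liu \cite{DL} showed that changing $n^\delta$ entries in each row of a Toeplitz matrix can reduce its complex rank to $n/\exp(\delta^{c_1}(\log n)^{c_2})$. We use the interpolation idea of \cite{AW} and the passage from Fourier to Toeplitz matrices of \cite{DL}. Two further steps are needed for PCA. First, the low-rank term may carry all the variance, so it must itself be spanned by few sparse vectors. This is a statement about outer dimension in the sense of \cite{PP,DGW}. Second, we must pass from a matrix to its leading eigenspaces, without spectral gaps and without loss of variance.

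Our results are asymptotic and have two limitations. They concern large numbers of factors, and say nothing useful about a budget of a few components. They also do not yield a numerically stable method, since the factors must sometimes be ill conditioned.

The rest of the paper proceeds as follows. Section \ref{sec:main} formulates the problem and states the main results. Section \ref{sec:interp} shows that the rows of a Toeplitz matrix are sparse modulo a small subspace spanned by sparse vectors. Section \ref{sec:smooth} selects columns of a matrix power by smoothing the spectral cutoff of PCA. Section \ref{sec:dec} combines the two into a sparse decomposition, and Section \ref{sec:compare} compares it with existing methods.

\subsection*{Notation}
A covariance matrix is a real positive semidefinite matrix $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We write $\Card(x)$ for the number of nonzero entries of $x$, $|X|$ for the entrywise absolute value of $X$, $\|X\|_F$ for its Frobenius norm and $u_+=\max(u,0)$. For a set $\cJ$, the matrix $M_\cJ$ consists of the columns of $M$ indexed by $\cJ$, and $M_{\cJ\cJ}$ is the corresponding principal submatrix. Logarithms are natural, $C$ and $c$ are positive absolute constants that may change from line to line, and
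\[
\omega(\gamma)=\sqrt{\gamma\log(1/\gamma)}.
\]

\section{Variance Maximization with Several Factors}\label{sec:main}
In this section, we state our results, first for time series and then for periodic data and random fields.

\subsection{Stationary Time Series}
The variance explained by the vectors $x_1,\dots,x_m$ is
\[
v_A(x_1,\dots,x_m)=\Tr(PA),
\]
where $P$ is the orthogonal projection on their span. It can only increase when the span grows. The sparse PCA problem with $m$ factors is
\begin{equation}\label{eq:spca}
\begin{array}{ll}
\mbox{maximize} & v_A(x_1,\dots,x_m)\\
\mbox{subject to} & \Card(x_i)\le k,\quad i=1,\dots,m.
\end{array}
\end{equation}
Without the cardinality constraints its value is $\lambda_1+\dots+\lambda_m$. The covariance matrix of a stationary series is Toeplitz, which means that $A_{ab}$ depends only on $a-b$.

\begin{theorem}\label{th:main}
Let $A$ be an $n\times n$ Toeplitz covariance matrix and let $1/\log n\le\gamma\le1/2$. There is a basis $x_1,\dots,x_n$ of $\reals^n$ with $\Card(x_i)\le n^{C\omega(\gamma)}$ such that, for every $r=1,\dots,n$,
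\begin{equation}\label{eq:main}
v_A(x_1,\dots,x_m)\ge\lambda_1+\dots+\lambda_r,\qquad m=\min\{n,\ r+\lfloor n^{1-\gamma}\rfloor\}.
\end{equation}
\end{theorem}

Since the eigenvalues are in decreasing order, (\ref{eq:main}) also gives a bound with no additional factors:
\[
v_A(x_1,\dots,x_r)\ge\Big(1-\frac{n^{1-\gamma}}{r}\Big)(\lambda_1+\dots+\lambda_r).
\]
Thus for every $\delta>0$ there is a $\delta'>0$ such that, when $k\ge n^\delta$ and $m\ge n^{1-\delta'}$, the value of (\ref{eq:spca}) is $1-o(1)$ times that of PCA, uniformly over Toeplitz covariance matrices. At the other end of the range, for fixed $\epsilon\le1/e$, the choice $\gamma=\log(1/\epsilon)/\log n$ gives $\epsilon n$ additional factors and cardinality
\[
\exp\Big(C\sqrt{\log(1/\epsilon)\,\log n\,\log\log n}\Big).
\]

\subsection{Extension to Periodic Data and Random Fields}
Periodic stationary data have a symmetric circulant covariance matrix. All such matrices share the orthogonal eigenvectors $H_0,\dots,H_{n-1}$, with entries
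\[
H_{ab}=\cos(2\pi ab/n)+\sin(2\pi ab/n),\qquad b=0,\dots,n-1.
\]
Here the principal components themselves lie in the span of the sparse factors, and only the order of the factors depends on $A$.

\begin{theorem}\label{th:periodic}
Let $1/\log n\le\gamma\le1/2$. There are vectors $z_1,\dots,z_t$ with $t\le n^{1-\gamma}$ and vectors $s_0,\dots,s_{n-1}$, all of cardinality at most $n^{C\omega(\gamma)}$, such that $H_a-s_a$ is in the span of $z_1,\dots,z_t$ for every $a$.
\end{theorem}

With a fixed proportion of additional factors, we can also treat images, irregular domains and missing observations.

\begin{theorem}\label{th:field}
Fix an integer $D\ge1$ and $\alpha,\epsilon\in(0,1)$. There is a constant $C'=C'(D,\alpha,\epsilon)$ with the following property. Let $\Omega\subset\{0,\dots,\nu-1\}^D$ have $n\ge\max\{3,\alpha\nu^D\}$ points, and let $A$ be a covariance matrix indexed by $\Omega$ such that $A_{ab}$ depends only on $a-b$. Then there is a basis of vectors of cardinality at most $\exp(C'\sqrt{\log n\log\log n})$ for which the inequality in (\ref{eq:main}) holds for every $r$, with $m=\min\{n,r+\lfloor\epsilon n\rfloor\}$.
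\end{theorem}

\section{An Interpolation Technique}\label{sec:interp}
In this section, we show that a Toeplitz matrix acts like a sparse matrix on all vectors that satisfy a small number of sparse equations.

\subsection{Reducible Matrices}
For $s\ge1$, we call a real $n\times n$ matrix $M$ \emph{$(s,t)$-reducible} if there are a real $n\times n$ matrix $S$ and a real matrix $Z$ with $n$ columns such that every row of $S$ and of $Z$ has cardinality at most $s$, $\Rank(Z)\le t$, and
\begin{equation}\label{eq:red}
Mx=Sx\quad\mbox{whenever}\quad Zx=0 .
\end{equation}
Condition (\ref{eq:red}) says that each row of $M-S$ is in the row space of $Z$. The number of rows of $Z$ is not restricted, since we can always extract a basis from them. A diagonal matrix is $(1,0)$-reducible, and every matrix is $(n,0)$-reducible.

\begin{lemma}\label{lem:closure}
Let $M_i$ be $(s_i,t_i)$-reducible for $i=1,2$. Then $M_1\pm M_2$ is $(s_1+s_2,t_1+t_2)$-reducible, $M_2M_1$ is $(s_1s_2,t_1+t_2)$-reducible, and every principal submatrix of $M_1$ is $(s_1,t_1)$-reducible.
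\end{lemma}

\begin{proof}
For the first claim, take $S_1\pm S_2$ and stack $Z_1$ and $Z_2$. For the second, take $S_2S_1$ and stack $Z_1$ and $Z_2S_1$. For the third, apply (\ref{eq:red}) to vectors supported on the chosen indices, and keep the corresponding entries of the result.
\end{proof}

\subsection{Embedding in a Product of Small Groups}
Interpolation will be efficient on a group with many small cyclic factors. We first embed the index set in such a group without making it much larger.

\begin{lemma}\label{lem:embed}
There is an absolute constant $\gamma_0>0$ with the following property. Let $B=\{0,\dots,\nu-1\}^D$, $n=\nu^D$ and $1/\log\nu\le\gamma\le\gamma_0$. There are a group $G=\ints_{q_1}\times\dots\times\ints_{q_p}$ with
\[
|G|\le n^{1+5\gamma},\qquad \max_i q_i\le\frac{C}{\gamma},\qquad p\le\frac{C\log n}{\log(1/\gamma)},
\]
and an injection $\phi:B\to G$ such that $\phi(a)-\phi(b)$ determines $a-b$.
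\end{lemma}

\begin{proof}
Let $\ell=\lceil\gamma\log\nu\rceil$, so $\ell\le2\gamma\log\nu$, and let $\beta=\lceil\nu^{1/\ell}\rceil$. Then $1/(2\gamma)\le\log\beta\le2/\gamma$.

Let $Q'$ be the largest product $3\cdot5\cdot7\cdots$ of the first odd primes that does not exceed $2\beta$, and let $\pi'$ be the next prime. Chebyshev's estimates give $\pi'\le C\log\beta$. If $Q'$ has $f$ prime factors then $f!\le2\beta$, so $f\le C\log\beta/\log\log\beta$. Multiply $Q'$ by a power of two to get $Q\in[2\beta,4\beta)$. Since $Q'>2\beta/\pi'$, this power is less than $2\pi'$. By the Chinese remainder theorem, $\ints_Q$ is a product of at most $C/(\gamma\log(1/\gamma))$ cyclic groups, each of order at most $C/\gamma$.

Set $G=\ints_Q^{\ell D}$. The bounds on $p$ and $q_i$ follow, and $|G|\le8^{\ell D}n\le n^{1+5\gamma}$. Let $\phi(a)$ list the $\ell$ digits in base $\beta$ of each coordinate of $a$. A difference of two digits lies in $(-\beta,\beta)$, so it is determined by its residue modulo $Q$. These differences determine $a-b$.
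\end{proof}

\subsection{Application to Toeplitz Matrices}
The Fourier transform on $G$ is a function of a sparse matrix with integer eigenvalues. Most of these eigenvalues lie in a short interval, where the function can be replaced by a polynomial. A second polynomial supplies sparse equations that exclude the remaining eigenvectors.

\begin{proposition}\label{prop:toep}
Let $M$ be a real matrix indexed by $\{0,\dots,\nu-1\}^D$ such that $M_{ab}$ depends only on $a-b$. Let $n=\nu^D$ and $1/\log\nu\le\gamma\le1/2$. Then $M$ is $(n^{C\omega(\gamma)},n^{1-\gamma})$-reducible.
\end{proposition}

\begin{proof}
The function $\omega$ is bounded away from zero on $[\gamma_0,1/2]$, so the claim is trivial on that interval for large $C$. Assume $\gamma\le\gamma_0$ and take $G$ and $\phi$ from Lemma \ref{lem:embed}. Define $\psi:G\to\reals$ by $\psi(\phi(a)-\phi(b))=M_{ab}$, and by zero elsewhere. Then $M$ is a principal submatrix of $\Gamma=(\psi(g-g'))_{g,g'\in G}$. This is a convolution on $G$, so
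\[
\Gamma=F^*\Lambda F,\qquad F=F_{q_1}\otimes\dots\otimes F_{q_p},
\]
where $\Lambda$ is diagonal and $F_q$ is the unitary Fourier matrix of order $q$.

Since $F_q^4=I$, we can write $F_{q_i}=\exp(\iu\pi T_i/2)$, with $T_i$ Hermitian and with eigenvalues in $\{0,1,2,3\}$. Set
\[
T=\sum_{i=1}^p I\otimes\dots\otimes T_i\otimes\dots\otimes I .
\]
The terms commute, so $F=\exp(\iu\pi T/2)$ and $F^*=\exp(-\iu\pi T/2)$. A uniformly chosen eigenvalue of $T$ is a sum of $p$ independent variables with values in $\{0,1,2,3\}$. Let $\mu$ be its mean, let $u=7\sqrt{p\gamma\log n}$, and let $W$ be the set of integers in $[\mu-u,\mu+u]$. Then $w=|W|$ satisfies $1\le w\le3u$. Define
\[
z(y)=\prod_{e\in W}(y-e).
\]
The rank of $z(T)$ is the number of eigenvalues of $T$ outside $W$. Hoeffding's inequality and $n^\gamma\ge\exp(1)$ give
\begin{equation}\label{eq:rankz}
\Rank z(T)\le2|G|\exp\Big(-\frac{2u^2}{9p}\Big)\le2n^{1-4\gamma}\le\frac{n^{1-\gamma}}4 .
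\end{equation}

Let $f_+$ and $f_-$ be polynomials of degree less than $w$ with $f_\pm(y)=\exp(\pm\iu\pi y/2)$ for $y\in W$. On the kernel of $z(T)$ we have $F=f_+(T)$ and $F^*=f_-(T)$. Hence, with
\[
\hat S=f_-(T)\Lambda f_+(T),\qquad \hat Z=\begin{pmatrix}z(T)\\ z(T)\Lambda f_+(T)\end{pmatrix},
\]
we have $\Gamma x=\hat Sx$ whenever $\hat Zx=0$. Let $S$ be the real part of $\hat S$, and let $Z$ stack the real and imaginary parts of $\hat Z$. As $\Gamma$ is real, $\Gamma x=Sx$ for every real $x$ with $Zx=0$. By (\ref{eq:rankz}), $\Rank(Z)\le2\Rank(\hat Z)\le n^{1-\gamma}$.

It remains to count nonzero entries. We have $T_{gg'}=0$ when $g$ and $g'$ differ in more than one of their $p$ coordinates. Therefore the $(g,g')$ entries of $\hat S$ and of both blocks of $\hat Z$ vanish when $g$ and $g'$ differ in more than $2w$ coordinates. With $q=\max_iq_i$, each row has cardinality at most
\[
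s=\sum_{i\le2w}\binom piq^i\le\Big(\frac q\gamma\Big)^{2w}\sum_{i=0}^p\binom pi\gamma^i\le\Big(\frac q\gamma\Big)^{2w}\exp(\gamma p).
\]
Lemma \ref{lem:embed} gives $w\le C\sqrt{\gamma/\log(1/\gamma)}\,\log n$ and $\log(q/\gamma)\le C\log(1/\gamma)$. Thus $\log s\le C\omega(\gamma)\log n$. We conclude by passing from $\Gamma$ to its principal submatrix $M$ with Lemma \ref{lem:closure}.
\end{proof}

\section{Smoothing the Spectral Cutoff}\label{sec:smooth}
In this section, $A$ is an arbitrary covariance matrix. We show that suitably ordered columns of a power $A^j$ explain as much variance as a slightly smaller number of principal components.

PCA keeps the eigenvalues above some threshold $\theta$. We replace this cutoff by the smooth weights
\[
g_a(\theta)=\frac{\lambda_a^{2j}}{\lambda_a^{2j}+\theta^{2j}},\qquad a=1,\dots,n,
\]
and realize them by sampling columns with probability proportional to a determinant. This kind of sampling is standard in column selection \cite{DRVW}, and identity (\ref{eq:mean}) below is a form of the expected projection formula used in \cite{DKM}.

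We need two published facts. First, if $M\succeq0$ and a random set has law $\Prob(\cJ)=\det M_{\cJ\cJ}/\det(I+M)$, then it is determinantal with kernel $K=M(I+M)^{-1}$. This means that it contains any given set $\mathcal{I}$ with probability $\det K_{\mathcal{I}\mathcal{I}}$ \cite{KT}. Second, if two kernels commute and $0\preceq K_1\preceq K_2\preceq I$, then the determinantal law of $K_1$ is stochastically dominated by that of $K_2$ \cite[Theorem 8.1]{Lyons}. By Strassen's theorem \cite{Strassen}, the two random sets can then be coupled so that the first is contained in the second.

\begin{proposition}\label{prop:order}
Let $A$ be an $n\times n$ covariance matrix, and let $h\ge n^{2/3}$ and $j\ge(n/h)^2$ be integers. The columns of $A^j$ can be ordered so that, for every $r$, the first $\min\{n,r+4h\}$ columns explain variance at least $\lambda_1+\dots+\lambda_r$.
\end{proposition}

\begin{proof}
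Fix $\theta>0$, put $Y=(A/\theta)^j$ and $M=Y^2$, and draw $\cJ$ with probability $\det M_{\cJ\cJ}/\det(I+M)$. The columns of $Y_\cJ$ are independent almost surely. Let $P_\cJ$ be the projection on their span, which is also the span of the same columns of $A^j$. The generating function of $|\cJ|$ is
\[
\Expect y^{|\cJ|}=\frac{\det(I+yM)}{\det(I+M)}=\prod_a(1-g_a+g_ay),
\]
so $|\cJ|$ has mean $\sum_ag_a$ and variance at most $n/4$.

Next, differentiate at $y=0$ the identity
\[
\sum_\cJ\det\big(Y_\cJ^T(I+yA)Y_\cJ\big)=\det(I+M+yMA).
\]
A term on the left vanishes identically if $Y_\cJ$ has dependent columns. Otherwise its derivative is $\det M_{\cJ\cJ}\cdot\Tr(P_\cJ A)$. Therefore
\begin{equation}\label{eq:mean}
\Expect\Tr(P_\cJ A)=\Tr\big((I+M)^{-1}MA\big)=\sum_a\lambda_ag_a .
\end{equation}
Consider the gap
\[
\Delta=\sum_a(\lambda_a-\theta)_+-\Tr\big(P_\cJ(A-\theta I)\big),
\]
which is nonnegative because $0\preceq P_\cJ\preceq I$. With $y_a=\lambda_a/\theta$, equation (\ref{eq:mean}) and $\Tr P_\cJ=|\cJ|$ give
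\begin{equation}\label{eq:gap}
\Expect\Delta=\theta\sum_a|y_a-1|\,\frac{\min\{1,y_a^{2j}\}}{1+y_a^{2j}}\le\frac{\theta n}{2j}.
\end{equation}
Here we used $(1-y)y^{2j}\le1/(2j)$ for $0\le y\le1$, and $y^{2j}\ge2j(y-1)$ for $y\ge1$.

As $\theta$ increases from $0$ to $\infty$, the sum $\sum_ag_a(\theta)$ decreases continuously from $\Rank(A)$ to $0$. For each integer $i\ge1$ with $ih<\Rank(A)$, choose $\theta_i$ so that this sum equals $ih$. The associated kernels are functions of $A$ and increase with $i$. We can thus couple the random sets so that $\cJ_1\subset\cJ_2\subset\cdots$. Let $\Delta_i$ be the gap at level $i$. There are fewer than $n/h$ levels. By Chebyshev's and Markov's inequalities, the conditions
\begin{equation}\label{eq:good}
\big||\cJ_i|-ih\big|\le h,\qquad\Delta_i\le\theta_ih
\end{equation}
fail for some $i$ with probability at most
\[
\frac nh\Big(\frac n{4h^2}+\frac n{2jh}\Big)\le\frac34 .
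\]
Fix an outcome satisfying (\ref{eq:good}). List the columns in $\cJ_1$ first, then those in $\cJ_2\setminus\cJ_1$, and so on. Continue with columns that complete these to a basis of the range of $A^j$, which is the range of $A$, and put the others last.

Given $r$, let $i=\lceil r/h\rceil+2$. If $ih\ge\Rank(A)$, then $\Rank(A)\le r+3h$, and the first $\Rank(A)$ columns already explain all the variance. Otherwise $|\cJ_i|\le r+4h$, and (\ref{eq:good}) gives
\[
\Tr(P_{\cJ_i}A)=\sum_a(\lambda_a-\theta_i)_++\theta_i|\cJ_i|-\Delta_i
\ge\sum_a(\lambda_a-\theta_i)_++\theta_ir\ge\lambda_1+\dots+\lambda_r .\qedhere
\]
\end{proof}

The bound (\ref{eq:gap}) involves the threshold $\theta$ and not $\lambda_1$. This is why a few additional columns compensate for the whole smoothing error, however uneven the spectrum is.

\section{Sparse Decomposition}\label{sec:dec}
We now replace the columns selected in Section \ref{sec:smooth} by sparse vectors.

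\subsection{Construction of the Factors}
Let $h$ and $j$ be as in Proposition \ref{prop:order}, and suppose that $A^j$ is $(s,t)$-reducible, with matrices $S$ and $Z$. We build a list of vectors in three steps.
\begin{enumerate}
\item List $\Rank(Z)$ rows of $Z$ that form a basis of its row space.
\item Append the rows of $S$, in the order given by Proposition \ref{prop:order}.
\item Append the coordinate vectors, then delete each vector that lies in the span of its predecessors.
\end{enumerate}

\begin{lemma}\label{lem:factors}
The result is a basis of vectors of cardinality at most $s$. For every $r$, its first $\min\{n,r+4h+\lfloor t\rfloor\}$ vectors explain variance at least $\lambda_1+\dots+\lambda_r$.
\end{lemma}

\begin{proof}
Since $A^j$ is symmetric, each of its columns is the corresponding row of $S$ plus a combination of the vectors from Step 1. Before the deletions, the span of the first $\Rank(Z)+m$ vectors therefore contains the first $m$ columns of $A^j$. Deleting dependent vectors can only enlarge the span of an initial segment of given length. The claim follows from Proposition \ref{prop:order}.
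\end{proof}

\subsection{Powers of a Toeplitz Matrix}
Applying Lemma \ref{lem:closure} to $A^j$ directly would raise the cardinality to the power $j$, and we need $j$ of order $n^{2\gamma}$. We avoid this with the classical displacement formula of Kailath, Kung and Morf \cite{KKM}.

\begin{lemma}\label{lem:disp}
If $A$ is a real Toeplitz matrix, then $A^j$ is a sum of at most $2j+1$ products of two real Toeplitz matrices.
\end{lemma}

\begin{proof}
Let $U$ be the matrix with ones on the first subdiagonal and zeros elsewhere. The matrix $AU-UA$ is supported on the first row and the last column, so its rank is at most two. With $M=A^j$, it follows that
\[
MU-UM=\sum_{i=0}^{j-1}A^i(AU-UA)A^{j-1-i}
\]
has rank at most $2j$. Hence $M-UMU^T=M(I-UU^T)+(MU-UM)U^T$ can be written as $\sum_{l=1}^{2j+1}u_lv_l^T$. Since $U^n=0$, we get
\[
M=\sum_{i=0}^{n-1}U^i(M-UMU^T)(U^T)^i=\sum_{l=1}^{2j+1}L(u_l)L(v_l)^T,
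\]
where $L(u)=(u,Uu,\dots,U^{n-1}u)$ is lower triangular and Toeplitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The claim is trivial for $\gamma$ bounded away from zero, because an eigenbasis is then allowed for large $C$. We may thus assume that $\gamma$ is below a small absolute constant, which forces $n\ge\exp(1/\gamma)$ to be large. Take
\[
h=\lfloor n^{1-\gamma}/8\rfloor\ge n^{1-\gamma}/9\ge n^{2/3},\qquad j=\lceil(n/h)^2\rceil,
\]
so that $2j+1\le165\,n^{2\gamma}$. Apply Proposition \ref{prop:toep}, with $10\gamma$ in place of $\gamma$, to each Toeplitz matrix in Lemma \ref{lem:disp}. By Lemma \ref{lem:closure}, $A^j$ is $(s,t)$-reducible with
\[
s=165\,n^{2\gamma+2C\omega(10\gamma)},\qquad t=330\,n^{1-8\gamma}.
\]
As $n^\gamma\ge\exp(1)$, we have $t\le n^{1-\gamma}/2$ and $165\le n^{6\gamma}$. Also $\gamma\le\omega(\gamma)$ and $\omega(10\gamma)\le\sqrt{10}\,\omega(\gamma)$. So $s\le n^{C\omega(\gamma)}$ after increasing $C$, and $4h+t\le n^{1-\gamma}$. Lemma \ref{lem:factors} completes the proof.
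\end{proof}

\subsection{Periodic Data and Random Fields}
\begin{proof}[Proof of Theorem \ref{th:periodic}]
Again we may assume that $\gamma$ is small. Put $\zeta=\exp(\iu\pi/n)$. The usual chirp identity reads
\[
H_{ab}=\mathrm{Re}\big((1-\iu)\,\zeta^{a^2}\zeta^{-(a-b)^2}\zeta^{b^2}\big).
\]
Expanding the real part writes $H$ as a sum of four matrices of the form $D_1MD_2$, with $M$ real Toeplitz and $D_1,D_2$ real diagonal. Apply Proposition \ref{prop:toep} with $3\gamma$ in place of $\gamma$, and then Lemma \ref{lem:closure}. Since $4n^{1-3\gamma}\le n^{1-\gamma}$, the matrix $H$ is $(n^{C\omega(\gamma)},n^{1-\gamma})$-reducible. Take the rows of $S$ as the $s_a$, and a basis among the rows of $Z$ as the $z_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:field}]
By increasing $C'$ we may assume that $n$ is large in terms of $D$, $\alpha$ and $\epsilon$. Take $h=\lfloor\epsilon n/8\rfloor$ and $j=\lceil81/\epsilon^2\rceil$, which satisfy the conditions of Proposition \ref{prop:order}. Extend $A$ to a matrix on the whole box whose entries depend only on $a-b$, using zero for differences that do not occur in $\Omega$. Apply Proposition \ref{prop:toep} to it with
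\[
\gamma=\frac{\log(2j/(\alpha\epsilon))}{\log\nu}.
\]
Then $\nu^{D(1-\gamma)}\le\epsilon n/(2j)$. By Lemma \ref{lem:closure}, $A$ is $(s,\epsilon n/(2j))$-reducible with $\log s=O(\sqrt{\log n\log\log n})$, where the constant depends on $D$, $\alpha$ and $\epsilon$. The same lemma shows that $A^j$ is $(s^j,\epsilon n/2)$-reducible. Since $j$ depends only on $\epsilon$, Lemma \ref{lem:factors} gives the result.
\end{proof}

\section{Comparison with Existing Methods}\label{sec:compare}
In this section, we show that orthonormal factors and Hotelling deflation cannot achieve (\ref{eq:main}) with comparable cardinality. We then discuss the limits of the theorem.

\subsection{A Sum of Random Sinusoids}
The method of \cite{DSPCA} relaxes the single-factor problem to
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\mbox{maximize} & \Tr(AX)\\
\mbox{subject to} & \Tr(X)=1,\quad\ones^T|X|\ones\le k,\quad X\succeq0,
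\end{array}
\end{equation}
and obtains further factors by Hotelling deflation. We analyze the version in which each single-factor problem is solved exactly. Starting from $A_1=A$, let $x_i$ be any maximizer of $x^TA_ix$ over unit vectors of cardinality at most $k$, and set
\begin{equation}\label{eq:defl}
\mu_i=x_i^TA_ix_i,\qquad A_{i+1}=A_i-\mu_ix_ix_i^T.
\end{equation}

\begin{theorem}\label{th:lower}
Let $n$ be larger than an absolute constant, let $1/\log n\le\gamma\le1/8$, and put $m=\lfloor2n^{1-\gamma}\rfloor$. There is a circulant covariance matrix $A$ with unit diagonal, hence total variance $n$, with the following properties.
\begin{enumerate}
\item[(a)] Some $m$ vectors of cardinality at most $n^{C\omega(\gamma)}$ explain all the variance.
\item[(b)] Any $m$ unit vectors of cardinality at most $cn^{1-\gamma}/\log^4n$ whose Gram matrix is $\succeq I/\kappa$ explain at most a fraction $4\kappa n^{-\gamma}$ of the variance.
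\item[(c)] For $1\le k\le n^{1/4}$, the value of (\ref{eq:sdp}) is at most $1+n^{-\gamma}$.
\item[(d)] For $1\le k\le n^{1/4}$, the first $m$ factors of (\ref{eq:defl}) explain at most a fraction $70\,n^{-\gamma/2}$ of the variance.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p=\lfloor n^{1-\gamma}/2\rfloor$, draw $\xi_1,\dots,\xi_p$ independently and uniformly from $\ints_n$, and set
\[
A_{ab}=\frac1p\sum_{l=1}^p\cos\big(2\pi\xi_l(a-b)/n\big).
\]
This is a circulant covariance matrix with unit diagonal and rank at most $2p$. Part (a) follows from Theorem \ref{th:main} with $r=\Rank(A)$.

Each off-diagonal entry is an average of $p$ independent centered variables in $[-1,1]$. By Hoeffding's and Markov's inequalities, with probability at least $3/4-2/n$,
\begin{equation}\label{eq:coh}
\max_{a\ne b}|A_{ab}|\le2\sqrt{\frac{\log n}p}\le n^{-1/4-\gamma},\qquad\|A\|_F^2\le\frac{8n^2}p\le24\,n^{1+\gamma}.
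\end{equation}
For real $x$ we have $x^TAx=\|\Phi x\|_2^2$, where $\Phi_{la}=p^{-1/2}\exp(2\pi\iu\xi_la/n)$. The restricted isometry theorem for random Fourier samples (\cite{RV}, \cite[Theorem 12.31]{FR}) states that, with probability tending to one, $\|\Phi x\|_2^2\le2\|x\|_2^2$ for all $x$ with $\Card(x)\le cp/\log^4n$. Fix an outcome with this property and with (\ref{eq:coh}).

For (b), let $X$ have the given vectors as columns, and let $P$ project on their span. Then $P=X(X^TX)^{-1}X^T\preceq\kappa XX^T$, so $\Tr(PA)\le2\kappa m$.

For (c), any feasible $X$ satisfies $\Tr(AX)=1+\Tr((A-I)X)\le1+kn^{-1/4-\gamma}$.

For (d), we may assume $m\le n/4$, since otherwise $n^\gamma<8$ and the bound exceeds one. By (c), every unit vector of cardinality at most $k$ has $x^TAx\le1+n^{-\gamma}\le2$. We claim that $1-2m/n\le\mu_i\le2$ for $i\le m$. If this holds for all smaller indices, then $A_i\preceq A$ gives the upper bound. Moreover $\Tr(A_i)\ge n-2m$, and testing the coordinate vectors gives the lower bound. It follows that
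\[
\frac12\sum_{l<i}(x_l^Tx_i)^2\le\sum_{l<i}\mu_l(x_l^Tx_i)^2=x_i^TAx_i-\mu_i\le5n^{-\gamma}.
\]
With $X=(x_1,\dots,x_m)$, we get $\|X^TX-I\|_F^2\le20\,mn^{-\gamma}$. So $X^TX$ has at most $d=160\,n^{1-2\gamma}$ eigenvalues below $1/2$. By the singular value decomposition, the projection $P$ on the range of $X$ satisfies $P\preceq2XX^T+P'$, where $P'$ is a projection of rank at most $d$. Therefore
\[
\Tr(PA)\le4m+\sqrt d\,\|A\|_F\le8n^{1-\gamma}+62\,n^{1-\gamma/2}\le70\,n^{1-\gamma/2}.\qedhere
\]
\end{proof}

For a small fixed $\gamma$, the cardinality in (a) is below $n^{1/4}$, so all four parts apply with the same $k$. The optimal value of (\ref{eq:spca}) is then the total variance, although no single sparse factor does noticeably better than one variable. Part (b) with $\kappa=1$ covers orthonormal factors. It also shows that the Gram matrix of the normalized factors in (a) has an eigenvalue of at most $4n^{-\gamma}$, so some ill conditioning is unavoidable.

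\subsection{Limits on the Cardinality}
Theorem \ref{th:main} does not extend to general covariance matrices. If $\Rank(A)=r$, then (\ref{eq:main}) with $t$ additional factors says that the range of $A$ lies in a subspace of dimension $r+t$ spanned by vectors of cardinality $k$. Such subspaces form a semialgebraic family of dimension at most $(r+t)k$, and each contains a family of dimension $rt$ of possible ranges. All ranges together have dimension $r(n-r)$. A generic range therefore needs
\[
k\ge\frac{r(n-r-t)}{r+t},
\]
which is $(1/2-o(1))n$ when $r=\lfloor n/2\rfloor$ and $t=o(n)$.

Among Toeplitz matrices, a polynomial cardinality is necessary for fixed $\gamma$. For $A=\ones\ones^T$ and $r=1$, the supports of the first $1+\lfloor n^{1-\gamma}\rfloor$ factors must cover all the variables, so $k\ge n^\gamma/2$. The best exponent in Theorem \ref{th:main} thus lies between $\gamma$ and $C\sqrt{\gamma\log(1/\gamma)}$. We do not know its exact order.

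\end{document}
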